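# Steffensen's method for generalized equations: a larger convergence ball and sharp step counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steffensen's method for $0\in F(x)+G(x)$ in a Banach space is known to have local order $1+p$ when the divided differences of $F$ are bounded by $d$ and satisfy a $(\nu,p)$-Hölder condition, and $G^{-1}$ is pseudo-Lipschitz with modulus $M<1/d$. The guaranteed convergence ball shrinks to a point as $Md\to1$. For $0<p\le1$ we show that a relaxed form of the method has a convergence ball independent of $d$. Let $D$, at most the radius of this ball, bound the initial error, and let $H=M\nu D^p/(1-Md)$ be large. Under the known hypotheses, some sequence of iterates reaches the regime of order $1+p$ in $O(H\log H)$ steps. If also $G^{-1}$ is locally single-valued and the Steffensen increment is bounded by a multiple of the residual, $O(H^{1/(1+p)}\log\log H)$ steps suffice. Lower bounds in $c_0$, valid also for randomized methods, show that neither exponent can be reduced. When $G^{-1}$ is locally single-valued and $F$ takes values in $\ell_\infty^n$, $c_0$, $\ell_\infty$ or $C(K)$, a variant removes the logarithmic factors from the number of divided differences.

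## 1. Introduction

We consider the approximation of a solution $x^*$ of
$$0\in F(x)+G(x),\tag{1.1}$$
where $X,Y$ are Banach spaces, $F$ maps a neighborhood of $x^*\in X$ into $Y$, and $G:X\rightrightarrows Y$ has closed graph. Steffensen's method is
$$0\in F(x_k)+[x_k,g(x_k);F](x_{k+1}-x_k)+G(x_{k+1}).\tag{1.2}$$
Here $g$ is an auxiliary map, and the divided difference $[x,y;F]$ is a bounded linear operator with $[x,y;F](y-x)=F(y)-F(x)$.

Argyros and Hilout [2, Theorem 3.1] proved, under (H0)–(H3) below, that (1.2) admits a sequence converging to $x^*$ with order $1+p$. With the other constants fixed, their radius is of order $(1-Md)^{1/p}$. Later work treats Newton and secant methods under metric regularity or strong subregularity of the linearized sum, and allows nonsmooth $F$; see [1], [5], [7]. Those results also need a start that is accurate relative to the conditioning of the problem.

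We ask what a less accurate start costs. We use the relaxed method
$$F(x_k)+[x_k,g(x_k);F](x_{k+1}-x_k)+v_{k+1}+\sigma_k(v_{k+1}-c_k)=0,\qquad v_{k+1}\in G(x_{k+1}),\tag{1.3}$$
where $v_0=-F(x_0)$, $\sigma_k\ge0$, and $c_k$ is a convex combination of $v_0,\dots,v_k$. For $\sigma_k=0$ this is (1.2). A step still requires one value of $F$, one divided difference and one linearized inclusion. For $\|x_0-x^*\|\le D$, put
$$\gamma=1-Md,\qquad H=\frac{M\nu D^p}{\gamma},\qquad \theta=\frac1{1+p}.$$
The analysis in [2] concerns bounded $H$. For $D$ below a radius independent of $\gamma$, and for large $H$, we obtain the following.

(a) Under (H0)–(H3), some sequence satisfying (1.3) obeys the error estimate of [2] after $O(H\log H)$ steps.

(b) If $G^{-1}$ is locally single-valued and $g(x)-x$ is bounded by a multiple of the residual, the count is $O(H^{\theta}\log\log H)$.

(c) Both exponents are optimal in $c_0$, and neither assumption added in (b) can be omitted from a guarantee for an algorithm.

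For example, let $p=1$ and $M\nu D=1$. The standard bound for the iteration $x_{k+1}\in G^{-1}(-F(x_k))$ is of order $\gamma^{-1}$ steps to halve the error. The bounds for damped Newton methods for equations [15] are at least of that order. Statement (b) gives $\gamma^{-1/2}\log\log\gamma^{-1}$ in every Banach space.

Several ideas are borrowed. The relaxation combines proximal steps [16] with Halpern's anchoring [9]. Regularizing Newton steps by a power of the residual is familiar from [11], [12]. The closest complexity results concern monotone problems in Hilbert space, where Newton steps are used to compute proximal points [13], [4]. Those analyses use the inner product, and we claim neither novelty nor optimality of the exponent $\theta$ in that setting. Jang and Ryu [10] show that derivatives do not improve the worst case over smooth contractions; this is consistent with our bounds, which depend on $\nu$. Lower bounds for Gauss–Newton methods appear in [17]. Our lower bounds use the resisting oracles and chain functions of [14], [3]. To our knowledge, (a)–(c) are new in the Banach space setting.

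## 2. Preliminaries

Write $B_r(x)$ for a closed ball and $\operatorname{gph}G$ for the graph of $G$. Fix $a,M>0$ and $0<p\le1$, and set
$$v^*=-F(x^*),\qquad V=B_a(x^*),\qquad W=B_{a/M}(v^*).$$
Pairs are denoted by $z=(x,v)$ and carry the norm $\max\{\|x\|,M\|v\|\}$. We put $z^*=(x^*,v^*)$. The basic hypotheses are as follows.

**(H0)** $\|g(x)-x^*\|\le\alpha_0\|x-x^*\|$ on $V$, with $0\le\alpha_0\le1$.

**(H1)** There are $0<\nu_0\le\nu$ such that, for $x,y\in V$,
$$\|[x,x^*;F]-[x,g(x);F]\|\le\nu_0\|x^*-g(x)\|^p,$$
$$\|[x,y;F]-[x,g(x);F]\|\le\nu\|y-g(x)\|^p.$$

**(H2)** For $v,v'\in W$ and $x\in G^{-1}(v)\cap V$, there is $x'\in G^{-1}(v')$ with $\|x'-x\|\le M\|v'-v\|$.

**(H3)** $\|[x,y;F]\|\le d$ for $x,y\in V$, and $Md<1$.

Some results use one or both of the following.

**(H4)** $G^{-1}(v)\cap V=\{R(v)\}$ for $v\in W$, where $R$ is $M$-Lipschitz.

**(H5)** There is $\beta\ge1$ with $\|g(x)-x\|\le\beta M\|F(x)+v\|$ for $(x,v)\in\operatorname{gph}G\cap(V\times W)$.

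**Remark 2.1.** The hypotheses of [2] imply (H0)–(H3). The only adjustment is an arbitrarily small increase of $M$, which turns the usual pseudo-Lipschitz inequality into (H2) and preserves $Md<1$. Condition (H5) holds for $g(x)=x$. Under (H3) and (H4), the derivative-free choice $g(x)=R(-F(x))$ satisfies (H0) and (H5), with $\beta=1$.

Multiplying $F$ and $G$ by $M$ changes neither $\gamma$ nor $H$. **In the lemma below, the parameter rules and all proofs, we therefore take $M=1$.** Theorems are stated for general $M$.

Put $f_x(y)=F(x)+[x,g(x);F](y-x)$. Both $F$ and $f_x$ are $d$-Lipschitz on $V$, and (H1) gives
$$\|F(y)-f_x(y)\|\le\nu\|y-g(x)\|^p\|y-x\|.\tag{2.1}$$
The next lemma is a form of the set-valued contraction principle [6]. We include the proof because the exact constant matters.

**Lemma 2.2.** *Assume (H2), and let $f:V\to Y$ be $d$-Lipschitz, where $d=1-\gamma<1$. For $\sigma\ge0$, $c\in Y$ and $z=(x,v)\in\operatorname{gph}G$, put*
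$$s=\frac{\|f(x)+v+\sigma(v-c)\|}{\sigma+\gamma}.$$
*If $\|z-z^*\|+s\le a$, there is $z'\in\operatorname{gph}G$ with*
$$f(x')+v'+\sigma(v'-c)=0,\qquad\|z'-z\|\le s.$$
*Under (H4), this equation has no other solution in $\operatorname{gph}G\cap(V\times W)$.*

*Proof.* Start from $z^0=z$. Given $z^i$, put $r^i=f(x^i)+v^i+\sigma(v^i-c)$ and $v^{i+1}=v^i-r^i/(1+\sigma)$. Use (H2) to choose $x^{i+1}\in G^{-1}(v^{i+1})$ with $\|x^{i+1}-x^i\|\le\|v^{i+1}-v^i\|$.

Then $r^{i+1}=f(x^{i+1})-f(x^i)$, so $\|r^{i+1}\|\le d\|r^i\|/(1+\sigma)$. The step lengths sum to at most $\|r^0\|/(1+\sigma-d)=s$. Hence the construction stays in $V\times W$, and its limit is the required point of the closed graph. Under (H4), two solutions satisfy $(1+\sigma)\|v'-v''\|\le d\|v'-v''\|$, so they coincide. ∎

## 3. Convergence analysis

Let $\|x_0-x^*\|\le D$ and $z_0=(x_0,-F(x_0))$, so that $\|z_0-z^*\|\le D$. Put
$$\eta=\nu D^p=\gamma H,\qquad E_t(z)=F(x)+v+t(v-v_0).$$
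If $H\le1/2$, we take $\sigma_k=0$ throughout. Otherwise we apply one of two finite rules, and take $\sigma_k=0$ after it ends.

**Rule A.** Start with $\varrho=D$. While $\nu\varrho^p>\gamma/2$, perform the following cycle. Let $c$ be the current $v_k$. Make $J=\lceil\log_2(32H)\rceil$ steps (1.3) with parameters $6\nu\varrho^p$ and $c$. Then replace $\varrho$ by $\varrho\,(1-\gamma/(16\nu\varrho^p))$.

**Rule B.** Put $t_i=9\eta2^{-i}$, and let $I$ be the first index with $H(2t_I/\gamma)^p\le1/2$. Make one step with parameters $t_0$ and $v_0$. Then perform one *stage* for each $t=t_1,\dots,t_I$, using
$$K=240\beta,\quad\lambda=(\eta t^p)^\theta,\quad\sigma=K\lambda,\quad\kappa=t+\gamma,\quad\mu=\frac{\kappa}{\sigma+\kappa}.\tag{3.1}$$
A stage repeats the following cycle while the current pair $\bar z$ satisfies $\|E_t(\bar z)\|>tD$. Make steps (1.3) with
$$\sigma_k=t+\sigma,\qquad c_k=\frac{tv_0+\sigma\bar v}{t+\sigma}$$
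until $\|E_t(z)+\sigma(v-\bar v)\|\le\frac\mu4\|E_t(\bar z)\|$.

Neither rule refers to $x^*$. Our main result is the following.

**Theorem 3.1.** *Assume (H0)–(H3), and let*
$$\|x_0-x^*\|\le D,\qquad 0<D\le\delta:=\min\{a/9,\ (M\nu)^{-1/p}\}.$$
*In each case below there are a sequence satisfying (1.3) and an index $N$ such that $\|x_N-x^*\|^p\le\gamma/(2M\nu)$ and, for $k\ge N$, we have $\sigma_k=0$ and*
$$\|x_{k+1}-x^*\|\le\frac{M\nu_0\alpha_0^p}{1-Md}\,\|x_k-x^*\|^{1+p}\le\tfrac12\|x_k-x^*\|.\tag{3.2}$$
*If $H\le1/2$, then $N=0$. If $H>1/2$, then:*

*(i) Rule A gives $N\le(16H/p)\lceil\log_2(32H)\rceil$.*

*(ii) If (H4) and (H5) also hold, Rule B gives*
$$N\le C\,H^{1/(1+p)}\log\log(16+H),$$
*where $C$ depends only on $p$ and $\beta$.*

*Whenever (H4) holds, $z_{k+1}$ is the only solution of (1.3) in $B_{8D}(z_0)$, so the sequence is determined without knowledge of $x^*$.*

The main work for (ii) is the analysis of one stage.

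**Proposition 3.2.** *Under the assumptions of Theorem 3.1(ii), let $0<t\le9\eta/2$. Suppose that a stage starts at a point of $\operatorname{gph}G\cap(V\times W)$ where $\|E_t\|\le5tD$. Then it is well defined, stays in $B_{7D}(z^*)$, and ends after at most*
$$C(1+\lambda/\kappa)\log\log(16+H)$$
*steps, where $C$ depends only on $p$ and $\beta$.*

*Proof of Proposition 3.2.* For $z,z'\in\operatorname{gph}G\cap(V\times W)$, (H4) gives $\|z-z'\|=\|v-v'\|$. Since $F$ is $d$-Lipschitz, for every $s\ge0$ we have
$$\|E_t(z)-E_t(z')+s(v-v')\|\ge(s+\kappa)\|z-z'\|.\tag{3.3}$$
Also $\|E_t(z^*)\|\le tD$, so
$$\|z-z^*\|\le\frac{\|E_t(z)\|+tD}{t+\gamma}.\tag{3.4}$$

Put $\xi=t/(5\lambda)$. Since $\eta\ge2t/9$, we have $\lambda\ge2t/9$ and $\xi\le1$. Since $\eta\le1$, we have $\lambda\le(t/\lambda)^p$. Consequently
$$\nu(tD)^p=\lambda^{1+p},\qquad\lambda^p\le5\xi^{p^2},\qquad\mu\ge\frac{t}{\sigma+t}\ge\frac{\xi}{K}.\tag{3.5}$$
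Direct substitution also gives
$$\frac\lambda\kappa=H^\theta\,\frac{(t/\gamma)^{p\theta}}{1+t/\gamma}\le H^\theta.\tag{3.6}$$

*Length of a cycle.* Let a cycle start at $\bar z$, with $e=\|E_t(\bar z)\|\le5tD$. By (3.4), $\|\bar z-z^*\|\le6D$. Denote its iterates by $z^0=\bar z,z^1,\dots$, and put
$$\Phi(z)=E_t(z)+\sigma(v-\bar v),\qquad e_j=\|\Phi(z^j)\|,\qquad q_j=e_j/e.$$
Suppose that $q_i\le2^{-i}$ for $i\le j$. Then
$$\sum_{i\le j}e_i/\sigma\le2e/\sigma\le50D/K\le D.$$
Thus Lemma 2.2, applied to $f_{x^j}$ at $z^j$, gives $z^{j+1}\in B_{7D}(z^*)$ with $\|z^{j+1}-z^j\|\le e_j/\sigma$. Moreover,
$$\|F(x^j)+v^j\|\le e_j+\sigma\|v^j-\bar v\|+t\|v^j-v_0\|\le3e+8tD\le23tD.$$
We have $\Phi(z^{j+1})=F(x^{j+1})-f_{x^j}(x^{j+1})$. Hence (2.1), (H5) and (3.5) give
$$e_{j+1}\le\nu\Big(\frac{e_j}\sigma+23\beta tD\Big)^p\frac{e_j}\sigma\le\frac{5q_j^p+23\beta\lambda^p}{K}\,e_j\le\frac12\max\{q_j,\xi\}^{p^2}e_j.$$
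In particular $q_{j+1}\le q_j/2$, which closes the induction.

As long as $q_j>K\mu$, we have $q_j>\xi$ and hence $q_{j+1}\le q_j^{1+p^2}/2$. Once $q_j\le K\mu$, a further $\lceil\log_2(4K)\rceil$ steps give $q_j\le\mu/4$. By (3.6), $1/\mu\le1+KH^\theta$. So a cycle has at most $C\log\log(16+H)$ steps.

*Progress in a cycle.* Let $z'$ be its last point and $e'=\|\Phi(z')\|\le\mu e/4$. Inequality (3.3) gives $\|v'-\bar v\|\le(e+e')/(\sigma+\kappa)$. Therefore
$$\|E_t(z')\|\le e'+\frac{\sigma}{\sigma+\kappa}(e+e')\le(1-\mu)e+2e'\le(1-\mu/2)e.$$
The bound $5tD$ is preserved. At most $5/\mu=5(1+K\lambda/\kappa)$ cycles reduce it to $tD$. ∎

*Proof of Theorem 3.1.* Suppose first that $\|x_k-x^*\|\le D$ and $\nu\|x_k-x^*\|^p\le\gamma/2$. By (H0) and (H1),
$$\|f_{x_k}(x^*)+v^*\|\le\nu_0\alpha_0^p\|x_k-x^*\|^{1+p}.$$
Lemma 2.2, applied at $z^*$ with $\sigma=0$, gives (3.2), and the argument can be repeated. It remains to reach such a point when $H>1/2$.

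(i) We show that every cycle of Rule A starts with $\|z_k-z^*\|\le\varrho$. This holds initially. In a given cycle, put $h=\nu\varrho^p/\gamma\in(1/2,H]$ and $\sigma=6\nu\varrho^p$, so that $\sigma+\gamma\le8h\gamma$.

Lemma 2.2, applied to $F$ at $z^*$, gives $\hat z\in\operatorname{gph}G$ with
$$F(\hat x)+\hat v+\sigma(\hat v-c)=0,\qquad\|\hat z-z^*\|\le\frac{\sigma\varrho}{\sigma+\gamma}\le\Big(1-\frac1{8h}\Big)\varrho.$$
Suppose that the $j$-th point of the cycle satisfies $\|x^j-\hat x\|\le2^{1-j}\varrho$ and $\|x^j-x^*\|\le2\varrho$, as it does for $j=0$. Then $\|\hat x-g(x^j)\|\le3\varrho$. By (2.1) and Lemma 2.2, now applied to $f_{x^j}$ at $\hat z$, there is a next iterate with
$$\|z^{j+1}-\hat z\|\le\frac{3\nu\varrho^p}{\sigma+\gamma}\|x^j-\hat x\|\le2^{-j}\varrho.$$
It lies in $B_{2\varrho}(z^*)$, so the induction continues. By the choice of $J$,
$$\|z^J-z^*\|\le\Big(1-\frac1{8h}+\frac1{16H}\Big)\varrho\le\Big(1-\frac1{16h}\Big)\varrho.$$
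The right-hand side is the next value of $\varrho$. The next value of $h$ is $h(1-1/(16h))^p\le h-p/16$. After at most $16H/p$ cycles we have $h\le1/2$, as required.

(ii) By (2.1), $\|f_{x_0}(x^*)+v^*\|\le\eta D$. Lemma 2.2 at $z^*$ gives a first iterate with $\|z_1-z^*\|\le(\eta+t_0)D/t_0\le2D$. Using (2.1) again,
$$\|E_{t_0}(z_1)\|\le\nu(3D)^{1+p}\le t_0D.$$
Whenever $\|E_t(z)\|\le tD$, (3.4) gives $\|v-v_0\|\le3D$, and hence $\|E_{t/2}(z)\|\le5(t/2)D$. So Proposition 3.2 applies to each stage in turn. After the last one, (3.4) gives
$$\nu\|x-x^*\|^p\le\gamma H(2t_I/\gamma)^p\le\gamma/2.$$

There are $I=O(\log(2+H))$ stages. Since $0<p\theta<1$, the sum of $\tau^{p\theta}/(1+\tau)$ over any geometric progression of ratio $2$ is bounded in terms of $p$. By (3.6),
$$\sum_{\text{stages}}(1+\lambda/\kappa)=O(H^\theta).\tag{3.7}$$
This proves (ii).

All the iterates constructed lie in $B_{7D}(z^*)\subset B_{8D}(z_0)\subset V\times W$. The last assertion therefore follows from the uniqueness in Lemma 2.2. ∎

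**Example 3.3.** Give $\mathbb R^n$ the maximum norm. Let $T$ be a $(1-\gamma)$-contraction with $\nu$-Lipschitz derivative, and consider the obstacle problem $x=\max\{\psi,T(x)\}$. This is (1.1) with $F=-T$ and $G(x)=x+N_{\{x\ge\psi\}}(x)$, where $N$ denotes the normal cone. Here $R(v)=\max\{\psi,v\}$ and $M=1$.

With $g=R\circ T$ and $[x,y;F]=\int_0^1F'(x+t(y-x))\,dt$, hypotheses (H0)–(H5) hold for every $a$. For $\nu D\le1$, the bound in (ii) is $O(\sqrt H\log\log(16+H))$, uniformly in $n$. The map $x\mapsto x-T(x)$ need not be monotone.

**Remark 3.4.** The case $H\le1/2$ recovers [2, Theorem 3.1] for $p>0$, with the same error constant. The radius obtained in [2] is at most $(\gamma/(M\nu_0\alpha_0^p))^{1/p}$, whereas $\delta$ does not involve $\gamma$. Part (i) uses no additional hypothesis.

## 4. Lower bounds

A *method* knows $G$, the starting point and all constants in the hypotheses. It makes adaptive queries $(x,y)$, each answered by
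$$F(x),\quad F(y),\quad g(x),\quad g(y),\quad [x,y;F],\quad F'(x).$$
It then returns a point. It may be randomized, and all other computation is free. A step of (1.3) costs at most two queries.

**Theorem 4.1.** *Let $0<p\le1$ and $\nu,D,\gamma>0$, with $\nu D^p\le1$ and $H=\nu D^p/\gamma\ge256$. Take $X=Y=c_0$, $G(x)=x$, $M=1$, $d=1-\gamma$ and $x_0=0$. Consider either of the following cases:*

*(a) $n=\lfloor(H/32)^{1/(1+p)}\rfloor$, with hypotheses (H0)–(H5) and $\beta=1$;*

*(b) $n=\lfloor H/128\rfloor$, with hypotheses (H0)–(H4).*

*For every method making fewer than $n$ queries, there is a problem satisfying these hypotheses for every $a$, with $F\in C^1$, $g$ continuous and $\|x^*\|\le D$, on which the error of the output exceeds $D/4$ with probability at least $9/10$.*

For these values of $H$, the point $x_N$ of Theorem 3.1 has error at most $D(2H)^{-1/p}<D/4$. So neither exponent in that theorem can be reduced.

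*Proof.* We use $\alpha_0=1$ and $\nu_0=\nu$. Identify $X$ with $c_0\times c_0$ under the maximum norm, and write $x=(u,s)$, $y=(u',s')$. Put $\omega=D/(8n)$ and $\varepsilon=4n\gamma$. In both cases $n\ge2$ and $\varepsilon\le1/8\le d$.

*The function.* Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(t)=\min\{1,(t/\omega-1)_+\}$. Then $\varphi=0$ on $(-\infty,\omega]$, and $(t-2\omega)_+\le\varphi(t)\le t$ for $t\ge0$. Let $e_j$ be the unit vectors. For distinct indices $j_1,\dots,j_n$, to be chosen later, put
$$P(u)=\sum_{i=2}^n\varphi(u_{j_{i-1}})e_{j_i},\qquad F(u,s)=-\big((d-\varepsilon)u+\varepsilon De_{j_1}+\varepsilon P(u),\ 0\big).$$
The solution is $x^*=(u^*,0)$, where, with $q=4n/(4n+1)$,
$$u^*_{j_1}=qD,\qquad u^*_{j_i}=q\varphi(u^*_{j_{i-1}}),$$
and the other coordinates vanish. Each link loses at most $2\omega+D/(4n)=D/(2n)$. Hence
$$D/2\le u^*_{j_i}\le D\qquad(1\le i\le n).\tag{4.1}$$

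Let $\pi$ be the projection onto the first factor. We take
$$[x,y;F]=-\big((d-\varepsilon)\pi+\varepsilon B(x,y),\ 0\big),$$
where $\|B(x,y)\|\le1$ and $B(x,y)(y-x)=P(u')-P(u)$. Then (H2)–(H4) hold.

*Case (a).* Take $g=-F$, which satisfies (H0) and (H5), and
$$B(x,y)=\int_0^1P'(u+t(u'-u))\,\pi\,dt.\tag{4.2}$$
We have $\|P'(u)-P'(u')\|\le(\|u-u'\|/\omega)^p$. So (H1) follows from
$$\varepsilon\omega^{-p}\le32n^{1+p}\gamma D^{-p}\le\nu.$$

*Case (b).* We use a standard map with positive minimal displacement (cf. [8]):
$$S(s)=\big(D/8,\ \min\{D/8,2|s_1|\},\ \min\{D/8,2|s_2|\},\ \dots\big).$$
It is continuous on $c_0$, and $\|S(s)\|\le D/8$. The first coordinate with $|s_i|<D/16$ shows that $\|S(s)-s\|\ge D/16$.

Let $m(u)=\min_i u_{j_i}$. Choose a continuous $\chi$ with values in $[0,1]$, equal to $1$ where $m(u)\le D/4$ and to $0$ where $m(u)\ge3D/8$. Put
$$g(u,s)=\big(u,\ (1-\chi(u))s+\chi(u)S(s)\big).$$
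If $\chi(u)>0$, then $\|u-u^*\|\ge D/8$ by (4.1). This proves (H0).

If $m(u)>D/4$, define $B$ by (4.2). If $m(u)\le D/4$, put
$$B(x,y)h=\ell_{y-x}(h)\,\big(P(u')-P(u)\big).$$
Here the functionals $\ell_w$ are fixed in advance, with $\ell_0=0$ and, for $w\neq0$, $\ell_w(w)=1$ and $\|\ell_w\|=1/\|w\|$. We claim that
$$\|B(x,y)-B(x,g(x))\|\le\min\{1,\ 32\|y-g(x)\|/D\}.\tag{4.3}$$

Suppose that $m(u)>D/4$. The left side is at most $1$, because $0\le\varphi'\le1$. It vanishes when $\|y-g(x)\|\le D/8$, because all the coordinates $j_i$ then exceed $D/8\ge2\omega$ on the segment $[u,u']$.

Suppose that $m(u)\le D/4$. Then $B(x,g(x))=0$, and $\|B(x,y)\|\le\|u'-u\|/\|y-x\|\le1$ for $y\ne x$. Also $\|u'-u\|\le\|y-g(x)\|$, and $\|y-g(x)\|\le D/32$ forces $\|y-x\|\ge D/32$.

This proves (4.3). Since $32\varepsilon D^{-p}=128n\gamma D^{-p}\le\nu$, (H1) follows.

*Choice of the indices.* Pad the method to $n-1$ queries and regard its output as the $n$-th query. For $k\ge1$, let $\mathcal O_k$ be the oracle obtained by ending the sum defining $P$ at $i=k$. In case (b), let it always use the formulas for $m(u)\le D/4$. Thus $\mathcal O_k$ depends only on $j_1,\dots,j_k$. Let $\mathcal O_0$ be arbitrary.

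Call a query *$j$-small* if $|u_j|,|u'_j|<\omega$. For $k\ge2$, the oracles $\mathcal O_k$ and $\mathcal O_{k-1}$ agree on $j_{k-1}$-small queries. The oracle $\mathcal O_n$ gives the true answers to $j_n$-small queries.

Coordinates of elements of $c_0$ tend to zero. By dominated convergence, we can successively choose new indices $j_k$ such that, with probability at least $1-1/(10n)$, the first $k$ queries made against $\mathcal O_{k-1}$ are all $j_k$-small. All these events occur with probability at least $9/10$.

When they do, induction on $k$ shows that the first $k$ queries against $\mathcal O_k$ and against $\mathcal O_{k-1}$ coincide. Hence all $n$ queries against $\mathcal O_n$ are $j_n$-small, and they are the queries made on the true problem. By (4.1), the error of the output is at least $D/2-\omega>D/4$. ∎

Part (b) shows that (H5) is needed for the smaller exponent. The next example shows that (H4) is needed for any bound on the number of queries. In particular, the existential form of Theorem 3.1(i) cannot be avoided for general $G$.

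**Example 4.2.** Keep the constants of Theorem 4.1 and $x_0=0$. Let $X=Y=c_0\times\mathbb R$ with the sum norm, and let $a=9D$. Put $G(De_i,s)=c_0\times\{s\}$ for all $i$ and $s$, and let $G$ be empty elsewhere. Then (H2) holds with $M=1$.

Let $\psi$ be the $C^1$ function that is $0$ on $(-\infty,D/2]$, is $1$ on $[D,\infty)$, and is cubic in between. Its derivative lies in $[0,3/D]$ and is $24/D^2$-Lipschitz. Set
$$F(u,s)=\Big(0,\ -ds-\tfrac1{24}\nu D^{1+p}\big(1-\psi(u_j)\big)\Big).$$
With $g(x)=x$ and integral divided differences, (H0)–(H3) and (H5) hold at $x^*=(De_j,0)$. Every other solution has $s=HD/24>10D$, so $x^*$ is the only solution in $V$.

Run any method with a bounded number of queries on the function obtained by deleting the term $\psi(u_j)$. For large $j$, with probability at least $9/10$, all its queries and its output have $|u_j|<D/2$. In that event it behaves identically on $F$, and its error exceeds $D/2$.

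## 5. A variant of the method and conclusion

In a sup-norm space, pointwise truncation can replace the inner cycles. Let $T_s$ denote truncation to $[-s,s]$. If $\|y-b\|\le\Delta$, $\|b'-b\|\le s$ and $\|f-b'\|\le\Delta$, then
$$\|y+T_s(f-y)-b'\|\le\Delta.\tag{5.1}$$
Indeed, where no truncation occurs, the new value is $f$. Where $f>y+s$, the new value satisfies $b'-\Delta\le y+s<f\le b'+\Delta$. The remaining case is symmetric.

**Theorem 5.1.** *Assume (H0)–(H4), $\|x_0-x^*\|\le D\le\delta$ and $H>1/2$. Let $Y$ be one of the real spaces $\ell_\infty^n$, $c_0$, $\ell_\infty$ or $C(K)$. Then a point $x$ with $\|x-x^*\|^p\le\gamma/(2M\nu)$ can be found with $O(H)$ values of $F$ and divided differences. If (H5) also holds, $O(H^{1/(1+p)})$ suffice. The constants depend only on $p$ and, in the second case, on $\beta$. Evaluations of $R$ are finite in number and are not counted.*

*Proof.* Keep the first step and the values $t_i$ of Rule B. Neither that step nor the passage between stages used (H5). We replace each stage by the following procedure.

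Let $z^0$ satisfy $\|E_t(z^0)\|\le5tD$. Put $\kappa=t+\gamma$, $\varrho=6tD/\kappa$ and $r=tD/\sigma$, where
$$\sigma=24\eta(t/\kappa)^p\ \text{ in general},\qquad\sigma=240\beta\lambda\ \text{ under (H5)}.$$
Start with $y^0=F(x^0)$ and base point $\bar x=x^0$. For $i\ge1$, set
$$v^i=\frac{tv_0-y^{i-1}}{1+t},\qquad x^i=R(v^i).$$
If $\|x^i-\bar x\|>r$, replace $\bar x$ by $x^i$. Then put
$$y^i=y^{i-1}+T_{d\|x^i-x^{i-1}\|}\big(f_{\bar x}(x^i)-y^{i-1}\big).$$
Information about $F$ is needed only at the base points.

We have $v^1-v^0=-E_t(z^0)/(1+t)$. The truncation therefore ensures
$$\|z^{i+1}-z^i\|\le\Big(\frac d{1+t}\Big)^i\frac{5tD}{1+t}.\tag{5.2}$$
We prove by induction that
$$\|z^i-z^*\|\le\varrho,\qquad\|y^i-F(x^i)\|\le tD/2.\tag{5.3}$$
For $i=0$ this follows from (3.4). If it holds at $i-1$, then
$$(1+t)\|v^i-v^*\|\le tD+tD/2+d\varrho\le(1+t)\varrho,$$
which gives the first inequality. Also $E_t(z^i)=F(x^i)-y^{i-1}$, so
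$$\|E_t(z^i)\|\le tD/2+\|x^i-x^{i-1}\|.\tag{5.4}$$
Together with (5.2) and $\|v^i-v_0\|\le7D$, this yields $\|F(x^i)+v^i\|\le13tD$. The same bound holds for $i=0$.

By (2.1) and (H0), the first choice of $\sigma$ gives
$$\|F(x^i)-f_{\bar x}(x^i)\|\le\nu(2\varrho)^pr\le tD/2.$$
By (2.1), (H5) and (3.5), the second gives
$$\|F(x^i)-f_{\bar x}(x^i)\|\le\nu(r+13\beta tD)^pr\le\frac{1+65\beta}{240\beta}\,tD\le tD/2.$$
Now (5.1) completes the induction.

Stop when $\|x^i-x^{i-1}\|\le tD/2$. Then $\|E_t(z^i)\|\le tD$ by (5.4), as required at the end of a stage. By (5.2), the path has length at most $5tD/\kappa$, so it uses at most $1+5\sigma/\kappa$ base points.

Under (H5), the sum over the stages is $O(H^\theta)$ by (3.7). With the first choice of $\sigma$,
$$\frac\sigma\kappa=24H\,\frac{(t/\gamma)^p}{(1+t/\gamma)^{1+p}},$$
and summing over the $O(\log(2+H))$ dyadic values of $t$ gives $O(H)$. ∎

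**Conclusion.** Under the hypotheses of [2] with $p>0$, relaxation makes the convergence ball of Steffensen's method independent of $1-Md$ and keeps the final error estimate. For locally single-valued $G^{-1}$, large $H$ and $D\le\delta$, the worst-case number of queries needed in $c_0$ to reach the regime of order $1+p$ is $\Theta(H)$. With (H5) it is $\Theta(H^{1/(1+p)})$. In arbitrary Banach spaces the same upper bounds hold up to factors $\log H$ and $\log\log H$, respectively. We do not know whether these two factors can be removed there.

## References

[1] V. S. Amaral, P. S. M. Santos, G. N. Silva, S. Souza. A modified Newton-secant method for solving nonsmooth generalized equations. *Math. Model. Anal.* 29 (2024), 347–366.

[2] I. K. Argyros, S. Hilout. Steffensen methods for solving generalized equations. *Serdica Math. J.* 34 (2008).

[3] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184 (2020).

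[4] L. Chen, C. Liu, L. Luo, J. Zhang. Solving convex-concave problems with $\tilde O(\epsilon^{-4/7})$ second-order oracle complexity. *Proc. COLT*, 2025.

[5] R. Cibulka, M. Fabian, A. Y. Kruger. On semiregularity of mappings. arXiv:1711.04420.

[6] A. L. Dontchev, W. W. Hager. An inverse mapping theorem for set-valued maps. *Proc. Amer. Math. Soc.* 121 (1994).

[7] A. L. Dontchev, R. T. Rockafellar. *Implicit Functions and Solution Mappings*, 2nd ed. Springer, 2014.

[8] K. Goebel. On the minimal displacement of points under Lipschitzian mappings. *Pacific J. Math.* 45 (1973).

[9] B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* 73 (1967).

[10] U. Jang, E. K. Ryu. Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947.

[11] C. T. Kelley, D. E. Keyes. Convergence analysis of pseudo-transient continuation. *SIAM J. Numer. Anal.* 35 (1998).

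[12] K. Mishchenko. Regularized Newton method with global $O(1/k^2)$ convergence. *SIAM J. Optim.* 33 (2023).

[13] R. D. C. Monteiro, B. F. Svaiter. Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems. *SIAM J. Optim.* 22 (2012).

[14] A. S. Nemirovsky, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] B. Polyak, A. Tremba. New versions of Newton method: step-size choice, convergence domain and under-determined equations. *Optim. Methods Softw.* 35 (2020).

[16] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* 14 (1976).

[17] N. Yudin, A. Gasnikov. Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355.
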